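\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{Reconstruction Thresholds for Phylogenetic Birth-And-Death Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gain-loss-duplication models are used to infer the size of a gene family
in an ancestral genome. We ask when present-day counts carry information
about a remote ancestor. On a $d$-ary tree whose edges have
correlation~$\rho$, weighted averages of the counts are informative exactly
when $d\rho^2>1$, the Kesten--Stigum bound. Let $\kappa$, $\lambda$ and
$\mu>\lambda$ be the gain, duplication and loss rates. We prove that if
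$2\kappa\mu<(\lambda+\mu)^2$, then for every~$d\ge2$ the likelihood remains
informative strictly beyond this bound. If $2\kappa\mu\ge(\lambda+\mu)^2$,
then for all large~$d$ the bound is the exact threshold, and no method passes
it. Above a larger gain rate, which is $0.55\mu$ in the absence of
duplications, we determine the information up to a constant factor on every
phylogeny.
\end{abstract}

Cs\H{u}r\"os and Mikl\'os~\cite{CM} showed how to compute exact likelihoods
and posterior distributions of ancestral family sizes in these models; see
also~\cite{Cs}. The present paper concerns how much those posteriors can reveal.

\section{Introduction}
In a {\em gain-loss-duplication model}, a family with $n$ members grows by one
at rate $\kappa+\lambda n$ and shrinks by one at rate $\mu n$. We assume
$\kappa>0$ and $0\le\lambda<\mu$, and choose the unit of time so that
$\mu-\lambda=1$. The process is reversible. Its stationary law~$\pi$ is negative
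binomial with parameters $\theta=\kappa/\lambda$ and $q=\lambda/\mu$, or Poisson
if $\lambda=0$. It has mean~$\kappa$, variance $\sigma^2=\kappa\mu$, and
skewness~$s$ given by
\begin{equation}\label{eq:skew}
s^2=\frac{(\lambda+\mu)^2}{\kappa\mu}=\frac1{\sigma^2}+\frac4\theta .
\end{equation}
Write $\av g=\sum_n\pi(n)g(n)$. Let $\phi_0,\phi_1,\dotsc$ be the orthonormal
polynomials of~$\pi$, and put $\phi(n)=\phi_1(n)=(n-\kappa)/\sigma$. The
transition probabilities are~\cite{KM58}
\begin{equation}\label{eq:spectral}
K_t(n,m)=\pi(m)\sum_{i\ge0}e^{-it}\phi_i(n)\phi_i(m).
\end{equation}

A {\em phylogeny}~$T$ is a finite rooted tree with positive edge lengths. The
count~$\xi$ at the root has law~$\pi$. At each node the population is copied,
and the copies evolve independently along the descending edges. The counts at
the leaves form the {\em profile}~$Y$. Let $p_n$ be the law of~$Y$ given
$\xi=n$, with expectation~$\E_n$, and let $p=\sum_n\pi(n)p_n$. The posterior
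density of~$\xi$ with respect to~$\pi$ is $f(n)=p_n(Y)/p(Y)$. Define
\[
a=\av{\phi f}=\E[\phi(\xi)\mid Y],\qquad x(T)=\E a^2 .
\]
The {\em information} $x(T)$ is the fraction of the variance of the ancestral
family size that the best estimator explains.

For an infinite, locally finite tree without leaves, let $T_k$ consist of the
nodes within $k$ edges of the root. Then $x(T_k)$ is nonincreasing, and we call
the tree {\em reconstructible} if the limit is positive. The {\em $d$-ary tree}
has $d\ge 2$ children at each node and a common edge length~$t$. We
write $\rho=e^{-t}$.

Linear estimators are well understood~\cite{KS,EKPS}. Let $|v|$ be the distance
of node~$v$ from the root. Give each edge~$uv$ the resistance
$e^{2|v|}-e^{2|u|}$, and let $R(T)$ be the effective resistance between the root
and the set of leaves.

\begin{lemma}\label{lm:linear}
The best affine function of the profile explains a fraction $1/(1+R(T))$ of the
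variance of~$\xi$. On the $d$-ary tree, this fraction stays bounded away from
zero if and only if $d\rho^2>1$.
\end{lemma}

The condition $d\rho^2>1$ is the {\em Kesten--Stigum bound}. Our problem is to
decide whether the full likelihood reaches further. The answer is governed by
the {\em critical gain rate}
\[
\kappa_*=\frac{(\lambda+\mu)^2}{2\mu},
\]
at which $s^2=2$. Table~\ref{tbl:results} lists the results.

\begin{table}[ht]\footnotesize
\begin{center}
\begin{tabular}{llll}
\hline
\textbf{Rates} & \textbf{Tree} & \textbf{Conclusion} & \textbf{Theorem}\\
\hline
$\kappa<\kappa_*$ & $d$-ary, $d\ge2$ & reconstructible for some $d\rho^2<1$ & \ref{tm:main}(i)\\
$\kappa\ge\kappa_*$ & $d$-ary, $d\ge d_0$ & reconstructible iff $d\rho^2>1$ & \ref{tm:main}(ii)\\
$\kappa\ge C_0\mu^2/(\mu-\lambda)$ & arbitrary & $x(T)\asymp1/(1+R(T))$ & \ref{tm:all}(i)\\
$\lambda=0$, $\kappa>1.1\,\kappa_*$ & arbitrary & $x(T)\asymp1/(1+R(T))$ & \ref{tm:all}(ii)\\
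\hline
\end{tabular}
\end{center}
\caption{Information about the ancestral family size.}\label{tbl:results}
\end{table}

For finite state spaces the question has a long history. The Kesten--Stigum
bound is exact for the symmetric two-state chain~\cite{BRZ,EKPS} and for nearly
symmetric ones~\cite{BCMR}, but not in general~\cite{Mo}. Potts models were
treated at large degree in~\cite{Sly,MSS}, and the three-state and ferromagnetic
four-state models at all degrees in~\cite{OA}. The closest results to ours
concern asymmetric chains. Ricci-Tersenghi, Semerjian and
Zdeborov\'a~\cite{RSZ} obtained local criteria from cavity expansions. Liu and
Ning~\cite{LN} proved, for two states, that the bound is never exact if
$\pi_1\pi_2<1/6$, and is exact at large degree if $\pi_1\pi_2>1/6$. Their
boundary is also skewness~$\sqrt2$, so the form of our criterion is the one
their work suggests.

Those moment recursions use the boundedness of the posterior density, which
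fails for gene counts. We rely instead on the independent evolution of gene
copies. We also need a global inequality that rules out reconstruction by a
discontinuous transition, and an analysis of the boundary case
$\kappa=\kappa_*$. We know of no earlier exact threshold for birth-and-death
counts.

\section{Likelihood ratios}
Throughout, $C$ and $c$ are positive constants that may change from line to
line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only
on the rates.

If $T$ has an edge, then every $p_n$ is positive, and we put
$U_n=p_{n+1}/p_n$. Let $T^t$ be the phylogeny obtained by placing an edge of
length~$t$ above the root of~$T$.

\begin{lemma}\label{lm:ratio}
On every phylogeny with an edge, the following hold.
\begin{enumerate}
\item[(a)] $U_n(y)$ is nondecreasing in each coordinate of~$y$.
\item[(b)] $U_{n+1}\le U_n$, and $\E_{n+1}\Theta(U_{n+1})\le\E_n\Theta(U_n)$ for
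every convex~$\Theta$.
\item[(c)] All moments $\E_0U_0^k$ are finite. For the phylogenies $T^t$, each
moment is bounded as $t$ ranges over a compact subset of $(0,\infty)$, or of
$[0,\infty)$ if $T$ has an edge.
\end{enumerate}
\end{lemma}

It follows that one number controls the whole posterior. Define
\[
\Gamma(T)=\sum_y\Bigl(\sqrt{p_1(y)}-\sqrt{p_0(y)}\Bigr)^2 .
\]

\begin{lemma}\label{lm:posterior}
On every phylogeny, the following hold.
\begin{enumerate}
\item[(a)] $c\,\Gamma\le x\le C\,\Gamma$.
\item[(b)] $\E\av{W|f-1|}^k\le C^k\av{(1+n)^2W^k}\,x$ for every function
$W\ge1$ and every integer $k\ge2$.
\item[(c)] $|\E_na|+\E_na^2\le C(1+n)^6x$ for all~$n$.
\end{enumerate}
\end{lemma}

\begin{corollary}\label{cor:monotone}
A tree is reconstructible if and only if, for some $n$ and $m$, the total
variation distance between $p_n$ and $p_m$ on~$T_k$ does not tend to zero. A
tree that is not reconstructible remains so when $\kappa$ is increased.
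\end{corollary}

\section{The critical gain rate}
When many weakly informative lineages meet at a node, their likelihoods
multiply to nearly a Gaussian function of the count. The next lemma limits the
skewness of the resulting posterior. It is an equality for negative binomial
laws.

\begin{lemma}\label{lm:cumulant}
Suppose $\lambda>0$ and $\theta\ge1$. Let $\nu(n)\propto\pi(n)e^{\alpha n-\beta n^2}$
be a probability law with $\beta\ge0$. Its variance~$k_2$ and third
cumulant~$k_3$ satisfy
\[
k_3^2\le k_2^2+\frac4\theta\,k_2^3 .
\]
\end{lemma}

\begin{theorem}\label{tm:main}
Fix $0\le\lambda<\mu$.
\begin{enumerate}
\item[(i)] If $\kappa<\kappa_*$, then for every $d\ge2$ there is $\epsilon>0$
such that the $d$-ary tree is reconstructible whenever $d\rho^2>1-\epsilon$.
\item[(ii)] There is $d_0$, depending only on $\lambda/\mu$, such that for all
$\kappa\ge\kappa_*$ and $d\ge d_0$ the $d$-ary tree is reconstructible if and
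only if $d\rho^2>1$.
\end{enumerate}
Thus for $d\ge d_0$ the Kesten--Stigum bound is the reconstruction threshold if
and only if $2\kappa\mu\ge(\lambda+\mu)^2$.
\end{theorem}

\section{Arbitrary phylogenies}
At higher gain rates no condition on degrees or edge lengths is needed. The
conclusion has the form of the bound in~\cite{EKPS} for symmetric binary
characters.

\begin{theorem}\label{tm:all}
There is an absolute constant~$C_0$ with the following property. Suppose that
either
\begin{enumerate}
\item[(i)] $\kappa\ge C_0\mu^2/(\mu-\lambda)$, or
\item[(ii)] $\lambda=0$ and $\kappa>0.55\mu$.
\end{enumerate}
Then every phylogeny satisfies
\[
\frac1{1+R(T)}\le x(T)\le\frac C{1+R(T)} .
\]
In particular, an infinite tree is reconstructible if and only if
$\sup_kR(T_k)<\infty$.
\end{theorem}

\section{Mathematical proofs}
\begin{proof}[Proof of Lemma~\ref{lm:linear}]
Let $\xi_v$ be the count at~$v$, and put $Z_v=e^{|v|}\phi(\xi_v)$. By
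\eqref{eq:spectral}, the increments $Z_v-Z_u$ on the edges are uncorrelated with
each other and with $\phi(\xi)$, and their variances are the resistances. Leaf
weights with sum one define a unit flow. The weighted sum of the~$Z_v$ is then
$\phi(\xi)$ plus an uncorrelated error whose variance is the energy of the flow.
The least energy is $R(T)$, by Thomson's principle. Weights with sum zero give
zero correlation. On the $d$-ary tree,
$R(T_k)=(1-\rho^2)\sum_{i=1}^k(d\rho^2)^{-i}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:ratio}]
Call a function log-supermodular if
$F(u\vee v)F(u\wedge v)\ge F(u)F(v)$. The kernel $K_t(n,m)$ has this
property~\cite{KM59}, which is preserved by products and by summing out
variables~\cite{KR}. So $p_n(y)$ is log-supermodular in $(n,y)$, which gives~(a).

Let $Y'$ have law~$p_n$, and let $Z$ be the independent profile of the
descendants of one more root copy. Then $Y=Y'+Z$ has law $p_{n+1}$, and
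\[
\E[U_n(Y')\mid Y=y]=\frac{\sum_z\mathbb P\{Z=z\}\,p_{n+1}(y-z)}{p_{n+1}(y)}=U_{n+1}(y).
\]
Now (b) follows from $U_n(Y')\le U_n(Y)$ and from Jensen's inequality.

The law $K_t(0,\cdot)$ is negative binomial with shape~$\theta$, or Poisson.
The progeny of one copy is either zero or one plus a geometric variable with
the same ratio as that negative binomial; the geometric variable vanishes
if $\lambda=0$ \cite[Table~1]{CM}. Hence
$K_t(1,m)\le K_t(0,m)+CmK_t(0,m-1)$. If $T$ is a single node, this gives
$U_0(m)\le1+C_tm^2$ on~$T^t$, with $C_t$ locally bounded for $t>0$. Otherwise,
let $M$ be the count at the lower end of the new edge. The ratio $U_0$ of~$T^t$
is at most
\[
\E_0\bigl[1+C(M+1)U_M(Y)\bigm|Y\bigr],
\]
where $U_M$ refers to~$T$. Its moments are bounded in terms of those for~$T$,
by~(b). Finally, when phylogenies are joined at their roots, their ratios~$U_0$
are independent under~$\E_0$ and multiply. Induction proves~(c).
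\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:posterior}]
Lemma~\ref{lm:ratio}(b) with $\Theta(u)=(\sqrt u-1)^2$ gives
$\sum(\sqrt{p_{n+1}}-\sqrt{p_n})^2\le\Gamma$. This also holds for a single node.
Put $g=\sqrt f-1$. The triangle inequality and convexity give
\begin{equation}\label{eq:hell}
\E g(n)^2=\sum\bigl(\sqrt{p_n}-\sqrt p\bigr)^2\le C(1+n)^2\Gamma .
\end{equation}
We have $|f-1|\le2|g|+g^2$ and $\av{g^2}\le2$. By H\"older's inequality,
\[
\av{W|g|}^k\le\av{W^k}\av{g^2}^{k/2},\qquad
\av{Wg^2}^k\le\av{W^kg^2}\av{g^2}^{k-1}.
\]
This proves (b) with $\Gamma$ in place of~$x$. Taking $W=1+|\phi|$ and $k=2$
gives $x\le C\Gamma$.

For any laws $P,Q$ and any bounded~$F$,
\begin{equation}\label{eq:change}
\sum PF^2\le2\sum QF^2+2\sup F^2\sum\bigl(\sqrt P-\sqrt Q\bigr)^2 .
\end{equation}
To prove $\Gamma\le Cx$ we may assume that $T$ has an edge. Let
$F=(p_1-p_0)/(p_1+p_0)$. Then $\E_1F-\E_0F\ge\Gamma$ and $\E_0F^2\le2\Gamma$, so
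$\E F^2\le C\Gamma$ by \eqref{eq:hell} and~\eqref{eq:change}. By
Lemma~\ref{lm:ratio}(a), $F$ is nondecreasing, and therefore $\E_nF$ is
nondecreasing in~$n$. Thus
\[
\E[aF]=\sum_{m<n}\pi(m)\pi(n)\bigl(\phi(n)-\phi(m)\bigr)(\E_nF-\E_mF)
\ge\frac{\pi(0)\pi(1)}\sigma\,\Gamma .
\]
Since $\E[aF]\le\sqrt{Cx\Gamma}$, parts (a) and (b) follow.

As $\pi$ has an exponential moment, (b) gives $\E|a|^k\le C^kk!\,x$ for $k\ge2$,
and so $\E[a^2e^{c|a|}]\le Cx$. For $L=C(1+n)^2$ with $C$ large,
\[
\E_n[a^2;|a|>L]\le Cxe^{-cL}/\pi(n)\le Cx .
\]
By \eqref{eq:hell} and~\eqref{eq:change}, $\E_n[a^2;|a|\le L]\le C(1+n)^6x$.
To bound the mean, apply the Cauchy--Schwarz inequality to
$\E_na=\sum a(\sqrt{p_n}+\sqrt p)(\sqrt{p_n}-\sqrt p)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:monotone}]
The first claim follows from Lemma~\ref{lm:posterior}(a) and~\eqref{eq:hell}.
Increasing $\kappa$ adds to the profile the descendants of the extra gains.
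They form an independent vector whose law does not depend on the root count.
Hence $\Gamma$ cannot increase.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:cumulant}]
Let $X$ have law~$\nu$ and mean~$m$, and put $\tau=k_3/k_2$. The polynomial
$Q(n)=(n-m)^2-\tau(n-m)-k_2$ is orthogonal to $1$ and~$n$, so it has two
distinct positive zeros. If $F$ is convex on $[0,\infty)$, then
$\E[F(X)Q(X)]\ge0$, as one sees by subtracting the linear function that agrees
with~$F$ at those zeros.

The ratio $F(n)=\nu(n+1)/\nu(n)$ is a multiple of
$e^{-2\beta n}(\theta+n)/(n+1)$. This product of positive, nonincreasing, convex
functions is convex. Therefore
\[
0\le\E[FQ]=\E Q(X-1)-\nu(0)Q(-1)\le1+\tau .
\]
Next let $F(n)=(\theta+n-1)\nu(n-1)/\nu(n)$, a multiple of the convex function
$ne^{2\beta n}$. It satisfies $\E[F(X)g(X)]=\E[(\theta+X)g(X+1)]$. Taking $g=Q$
gives $2k_2+(\theta+m)(1-\tau)\ge0$. That is, $\tau\le1+2u$ with
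$u=k_2/(\theta+m)$.

Now take $g(n)=n-m-k_2/m$. Since $\E[Xg(X)]=0$ and $F(n)/n$ is nondecreasing,
$0\le\E[Fg]=\theta+m-\theta k_2/m$. That is, $u\le m/\theta$. Altogether,
\[
\tau^2\le1+4u(1+u)\le1+4k_2/\theta .\qedhere
\]
\end{proof}

In the proofs of Theorem~\ref{tm:main}, $T_k$ is the truncated $d$-ary tree and
$x_k=x(T_k)$.

\begin{proof}[Proof of Theorem~\ref{tm:main}(i)]
As in~\cite{Sly,LN}, we show that weak information is amplified at second
order. We do so with an explicit estimator that spans $N$ levels.

Write $x=x_k$. For each node~$i$ at level~$N$ of $T_{k+N}$, let $a_i$ be the
posterior mean of $\phi(\xi_i)$ given the leaves below~$i$. Let $\ell=\ell(i,j)$
be the number of edges from~$i$ to its last common ancestor with~$j$. Put
\[
L=\rho^N\sum_ia_i+\sum_{i<j}s\rho^{N+\ell}a_ia_j .
\]
Since $\E(a-L)^2\ge0$, we have $x_{k+N}\ge2\E[\phi(\xi)L]-\E L^2$.

Given the counts at level~$N$, the $a_i$ are independent, with first and second
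moments $u(\xi_i)$ and $v(\xi_i)$. Here $\av u=0$ and $\av{\phi u}=\av v=x$.
By Lemma~\ref{lm:posterior}(c), $u$ and $v$ are $O(x)$ in $L^4(\pi)$. So the
terms of $\E L^2$ with three or more distinct indices total at most $C_Nx^3$ in
absolute value. The terms with one index contribute $b^Nx$ to the lower bound,
where $b=d\rho^2$. A pair $i<j$ contributes
\begin{equation}\label{eq:pair}
\rho^{2N}\Bigl(2s\av{\phi u_\ell^2}-2\av{u_\ell^2}
-4s\rho^\ell\av{u_\ell v_\ell}-s^2\rho^{2\ell}\av{v_\ell^2}\Bigr),
\end{equation}
where $u_\ell=K_{\ell t}u$ and $v_\ell=K_{\ell t}v$.

By~\eqref{eq:spectral}, $u_\ell=\rho^\ell x\phi+r$ with
$\|r\|_2=O(\rho^{2\ell}x)$, and $\|v_\ell-x\|_2=O(\rho^\ell x)$. Also
$\|r\|_4=O(x)$, so
$\av{|\phi|r^2}\le\|r\|_2^{3/2}\av{\phi^4r^2}^{1/4}=O(\rho^{3\ell}x^2)$.
As $\av{\phi^3}=s$, expression~\eqref{eq:pair} equals
$\rho^{2N+2\ell}x^2\bigl(s^2-2+O(\rho^\ell)\bigr)$. There are
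$d^{N+\ell}(d-1)/(2d)$ pairs with a given~$\ell$. Hence
\[
x_{k+N}\ge b^Nx+\frac{d-1}{2d}\,x^2\sum_{\ell=1}^Nb^{N+\ell}\bigl(s^2-2-C\rho^\ell\bigr)-C_Nx^3 .
\]
Since $s^2>2$, we can fix $N$ so that the coefficient of~$x^2$ is at least~$2$
for all $b$ near~$1$. Then $x_{k+N}\ge b^Nx_k+x_k^2$ whenever
$x_k\le\bar x=\min(1,1/C_N)$. Using a single~$a_i$ shows that
$x_{k+N}\ge\rho^{2N}x_k$ always.

If $b\le1$ is close enough to~$1$, then $1-b^N\le\rho^{2N}\bar x$. The two
inequalities now show that $x_k\ge\rho^{2N}\bar x$ implies
$x_{k+N}\ge\rho^{2N}\bar x$. Since $x_0=1$, the tree is reconstructible.
Lemma~\ref{lm:linear} covers $b>1$.
\end{proof}

By Lemma~\ref{lm:linear} and Corollary~\ref{cor:monotone}, part~(ii) reduces to
showing that $x_k\to0$ when $\kappa=\kappa_*$, $d\rho^2\le1$ and $d$ is large.
We assume these conditions in the next two proofs. In particular, $\rho$ is
small.

\begin{proof}[Proof of Theorem~\ref{tm:main}(ii) for $\lambda>0$]
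By~\eqref{eq:skew}, $\sigma^{-2}+4/\theta=2$, so $\theta>2$. Suppose for a
contradiction that $\lim x_k>0$. We reveal the children of the root one at a
time. Each adds information in proportion to the mean square of the current
posterior variance, and we show that this mean square falls below its prior
value.

\medskip\noindent{\em Step 1: coordinates.}
Let $W(n)=e^{\epsilon n}$ and $N=\av{W^5|f-1|}$. We fix $\epsilon>0$ so small
that Lemma~\ref{lm:posterior}(b) gives $\E N^l\le Cx(T)$ for the finitely many
exponents $l\ge2$ used below. The letter~$P$ stands for any bound of the form
$C(1+N)^l$. Cauchy's estimate on a small circle, applied to the Meixner
generating function
\[
\sum_i\binom{\theta+i-1}i^{1/2}\phi_i(n)z^i=(1+z/\sqrt q)^n(1+z\sqrt q)^{-n-\theta},
\]
gives $\delta>0$ such that $\bar\phi_i=\delta^i\phi_i$ satisfies
$|\bar\phi_i|\le W$ for all $i\ge1$. Put $b_i=\av{\bar\phi_if}$ for $i\ge1$, so
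that $\E b_i=0$ and $|b_i|\le N$.

Call a monomial in the~$b_i$ {\em minor} if it has degree $2$, $3$ or~$4$ and is
not~$b_1^2$. Let $\eta_k$ be the supremum of $|\E F|$ over minor monomials~$F$,
for the posterior on~$T_k$. Then $\eta_k\le Cx_k$.

\medskip\noindent{\em Step 2: one more child.}
Write $x=x_k$ and $\eta=\eta_k$. In $T_{k+1}$, let $f_j$ be the posterior at the
root given the leaves below the first $j$ children, so $f_0=1$. For any
posterior, let $A$ and $B$ be the variance and third cumulant of~$\phi$
under~$\pi f$. Evaluating at~$f_j$, define
\[
z_j=\E a^2,\qquad S_j=\E A^2,\qquad G_j=\E[B^2-2A^3],\qquad\gamma_j=j\rho^2x\le x .
\]
For a polynomial~$F$ in the~$b_i$, let $\cL F(f)$ be the coefficient
of~$\omega^2$ in $F\bigl(f+\omega(\phi-a)f\bigr)$. We claim that, uniformly over
monomials~$F$ of degree at most four,
\begin{align}
\E F(f_{j+1})-\E F(f_j)&=\rho^2x\,\E\cL F(f_j)+O(\rho^3\eta),\label{eq:step}\\
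z_{j+1}-z_j&=\rho^2xS_j+O(\rho^3\eta z_j).\label{eq:zstep}
\end{align}

Let unmarked symbols refer to $f=f_j$, the superscript~$+$ to $f_{j+1}$, and
primes to the posterior at child $j+1$ given its own leaves.
By~\eqref{eq:spectral}, the posterior at the root given only those leaves is
\begin{equation}\label{eq:message}
g=K_tf'=1+\sum_{i\ge1}(\rho/\delta^2)^ib_i'\bar\phi_i .
\end{equation}
The term $i=1$ is $\rho a'\phi$. With
$\beta=\bigl(\sum_i2^{-i}b_i'^4\bigr)^{1/4}$ and $w=\rho\beta$, we have
$|g-1|\le CwW$ and $\E w^4\le\rho^4\eta$. Bayes' rule gives $f^+=fg/Z$, where
\[
Z=\av{fg}=1+\zeta,\qquad \zeta=\av{(f-1)(g-1)},\qquad|\zeta|\le CwN .
\]
If $\Eh$ makes $f$ and $f'$ independent with their true marginal laws, then
$\E[\,\cdot\,]=\Eh[Z\,\cdot\,]$.

The numbers $Z(b_i^+-b_i)=\av{(\bar\phi_i-b_i)f(g-1)}$ are linear in $g-1$ and
bounded by $wP$. Expanding $F$ gives forms~$Q_l$ of degree~$l$ in $g-1$, with
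$|Q_l|\le w^lP$, such that
\[
Z\bigl(F(f^+)-F(f)\bigr)=\sum_{l=1}^4Q_lZ^{1-l}=Q_1+Q_2-Q_2\zeta+Q_3+O(w^4P).
\]
The last estimate is clear when $Z\ge1/2$. When $Z<1/2$ we have $wN\ge c$, and
Jensen's inequality gives $Z|F(f^+)|\le\av{W^4fg}\le(1+w)P$. The left side and
the four explicit terms on the right are then $O((1+w^3)P)$, which is $O(w^4P)$.

Now average over~$f'$ using~\eqref{eq:message}. The form $Q_1$ has mean zero.
The $b_1'^2$ term of~$Q_2$ is $\rho^2a'^2\cL F(f)$. The remaining terms of
$Q_2-Q_2\zeta+Q_3$ are minor monomials in the~$b_i'$, whose coefficients have
absolute sum $O(\rho^3P)$. This proves~\eqref{eq:step}.

For \eqref{eq:zstep}, note that $a$ and $\rho a'$ are conditional expectations
of~$a^+$. Hence
\[
z_{j+1}=z_j+\rho^2x-2\rho\,\Eh[aa'\zeta]+\Eh\bigl[Z(a^+-a-\rho a')^2\bigr].
\]
We have $Z(a^+-a-\rho a')=D-\rho a'\zeta$, where
$D=\av{(\phi-a)(f-1)(g-1)}=O(wNP)$. The $b_1'$ term of~$D$ is $\rho a'(A-1)$.
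Moreover,
\[
Z(a^+-a-\rho a')^2=D^2-D^2\zeta-2\rho a'D\zeta+O(w^4N^2P).
\]
Again this is clear when $Z\ge1/2$. When $Z<1/2$, the left side is at most
$2\av{(\phi-a)^2fg}+\rho^2a'^2\le(1+w^2)P$, and $wN\ge c$ makes every term
$O(w^4N^2P)$. Averaging as before, with $\E[N^2P]\le Cz_j$, gives
\[
z_{j+1}-z_j=\rho^2x\bigl(1-2z_j+\E(A-1)^2\bigr)+O(\rho^3\eta z_j).
\]
This is \eqref{eq:zstep}, because $\E A=1-z_j$. Since $S_j=1+O(z_j)$ and
$z_j\le1$, we get first $z_j\le C\gamma_j$ and then
$z_j=\gamma_j+O(\gamma_j^2)$.

\medskip\noindent{\em Step 3: minor monomials are small.}
If $F$ is minor, then $\cL F(1)=0$. So $\cL F(f)$ is a linear function of $f-1$
plus $O(N^2P)$, and its mean is $O(z_j)$. Summing \eqref{eq:step} gives
$|\E F(f_j)|\le C(\gamma_j^2+j\rho^3\eta)$. The case $j=d$ yields
$\eta_{k+1}\le C(x_k^2+\rho\eta_k)$. As $\rho$ is small and $\lim x_k>0$, we
have $\eta_k\le Cx_k^2$ for all large~$k$. Fix such a~$k$, with
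$x_{k+1}\ge x_k/2$. Then
\begin{equation}\label{eq:minor}
|\E F(f_j)|\le C\gamma_j(\gamma_j+\rho)\qquad\text{for every minor }F .
\end{equation}

\medskip\noindent{\em Step 4: small $\gamma_j$.}
Replacing $f$ by $f+\omega(\phi-a)f$ adds $\log\bigl(1+\omega(\Lambda'-a)\bigr)$
to the formal cumulant generating function~$\Lambda$ of~$\phi$. So $A$ becomes
$A+\omega B-\omega^2A^2$, and $B$ becomes
$B+\omega k_4-3\omega^2AB+O(\omega^3)$, where $k_4$ is the fourth cumulant.
Therefore
\[
\cL(A^2)=B^2-2A^3,\qquad\cL(B^2-2A^3)=k_4^2-12AB^2+6A^4 .
\]
The same expressions occur in estimation under Gaussian noise~\cite{GWSV}.
By~\eqref{eq:step},
\begin{equation}\label{eq:Sstep}
S_{j+1}-S_j=\rho^2x\bigl(G_j+O(\rho x)\bigr).
\end{equation}
At $f=1$ we have $A=1$, $B^2=2$ and $k_4=\sigma^{-2}+6/\theta=2+2/\theta<3$.
Thus $B^2-2A^3$ is a polynomial of degree at most six in $b_1,b_2,b_3$, with no
constant term, in which $a^2$ has coefficient $k_4^2-18<-9$. Its monomials of
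degree five and six have mean at most $C(z_j\sup_i\E b_i^4)^{1/2}$ in absolute
value, by Cauchy--Schwarz. With~\eqref{eq:minor} we obtain
\[
G_j\le-9z_j+C\gamma_j\sqrt{\gamma_j+\rho}.
\]
So there is a constant $\bar\gamma\in(0,1)$ such that $G_j\le-8\gamma_j$ whenever
$\gamma_j\le\bar\gamma$. Summing \eqref{eq:Sstep} gives
\begin{equation}\label{eq:local}
S_j\le1-4\gamma_j^2+C\rho x^2\qquad\text{as long as }\gamma_{j-1}\le\bar\gamma .
\end{equation}

\medskip\noindent{\em Step 5: larger $\gamma_j$.}
We claim that, uniformly in $\rho$, $k$ and $j$ as $d\to\infty$,
\begin{equation}\label{eq:global}
\E\bigl(B^2-\sigma^{-2}A^2-4A^3/\theta\bigr)_+\to0 .
\end{equation}
Write \eqref{eq:message} for child~$i$ as $g_i=1+\rho a_i\phi+\rho^2r_i$, and
let $\beta_i$ be the corresponding~$\beta$. Fix $m$ and~$n$, and let constants in
this paragraph depend on them. Both $a_i$ and $r_i(n)$ are centered and
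$O(\beta_i)$. Given $\xi=m$, the children are independent, and the law of
child~$i$ is reweighted by $g_i(m)=1+O(\rho\beta_i)$. So $\E_ma_i$ and
$\E_mr_i(n)$ are $O(\rho)$, and $\E_m\beta_i^3=O(1)$. Since $j\rho^2\le1$, the
sums $\Sigma_1=\rho\sum_{i\le j}a_i$ and $\Sigma_2=\rho^2\sum_{i\le j}a_i^2$ are
tight, while $\rho^2\sum r_i(n)$ and $\rho^3\sum(1+\beta_i^3)$ tend to zero in
probability. Hence, in probability,
\[
\sum_{i\le j}\log g_i(n)=\Sigma_1\phi(n)-\tfrac12\Sigma_2\phi(n)^2+o(1).
\]
This holds for every~$m$, and so it holds unconditionally.

Now $f_j\propto\prod_{i\le j}g_i$, and $\E\av{n^lf_j}=\av{n^l}$ for every~$l$.
So the random laws $\pi f_j$ are tight jointly with their first three moments,
and each limit in distribution is almost surely of the form in
Lemma~\ref{lm:cumulant}. By that lemma, the variable in~\eqref{eq:global} tends
to zero in probability. It is at most $C\av{\phi^6f_j}$, which is bounded
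in~$L^2$. This proves~\eqref{eq:global}.

Recall that $2-4/\theta=\sigma^{-2}\le2$. Whenever $S_j\le1$, we get
\[
G_j\le\sigma^{-2}\E[A^2-A^3]+o(1)\le\sigma^{-2}\bigl(S_j-S_j^{3/2}\bigr)+o(1)\le1-S_j+o(1),
\]
and hence $1-S_{j+1}\ge(1-\rho^2x)(1-S_j)-o(\rho^2x)$. At the first~$j$ with
$\gamma_j>\bar\gamma$, if there is one, \eqref{eq:local} gives
$1-S_j\ge3\bar\gamma^2$. Since $(1-\rho^2x)^d\ge1/4$, induction gives
$1-S_j\ge\bar\gamma^2/2$ for all later $j\le d$.

\medskip\noindent{\em Step 6: conclusion.}
We now have $S_j\le1-c\gamma_j^2+C\rho x^2$ for all $j\le d$. With $b=d\rho^2$,
summing \eqref{eq:zstep} gives
\[
x_{k+1}=z_d\le bx\bigl(1-cb^2x^2+C\rho x^2\bigr).
\]
Also $x/2\le z_d\le Cbx$, so $c\le b\le1$. For large~$d$ it follows that
$x_{k+1}\le x_k-cx_k^3$ for all large~$k$. This contradicts $\lim x_k>0$.
\end{proof}

The bound $|\bar\phi_i|\le W$ of Step~1 fails for the Poisson law, which needs a
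different argument. Put
\[
w_n=\E_nU_n^2,\qquad J_n=w_n-1,\qquad h_n=\log w_n .
\]
These are nonincreasing in~$n$ by Lemma~\ref{lm:ratio}, and $\Gamma\le J_0$. The
R\'enyi divergences~$h_n$ add when phylogenies are joined at their roots.

\begin{proof}[Proof of Theorem~\ref{tm:main}(ii) for $\lambda=0$]
Here $\mu=1$ and $\kappa=1/2$. We first combine two expressions for a likelihood
ratio, in the manner of Stam's inequality~\cite{Stam,KHJ}. Let unmarked symbols
refer to~$T_k$, $k\ge1$, and primes to $T_k^t$. Start with $n$ copies at the top
of the new edge. The count~$M$ at its lower end is the sum of
$S\sim\mathsf{Binomial}(n,\rho)$ survivors and an independent Poisson number of
gains with mean $(1-\rho)/2$. An extra copy survives with probability~$\rho$, so
$U_n'-1=\rho\,\E[U_M(Y)-1\mid Y]$.

Put $\tau=(1-\rho)/2+\rho(n-S)$. Summation by parts for the Poisson and binomial
laws gives
\[
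\E[(M-\E M)F(M)]=\E\bigl[\tau\bigl(F(M+1)-F(M)\bigr)\bigr].
\]
In particular, $M$ has variance $\E\tau$. Taking $F(m)=p_m(y)$ shows that, for
every real~$\omega$,
\[
U_n'-1=\rho\,\E\bigl[(1-\omega\tau)(U_M(Y)-1)+\omega(M-\E M)\bigm|Y\bigr].
\]
The two summands are orthogonal. Hence
\begin{equation}\label{eq:stam}
J_n'\le\rho^2\,\E\bigl[(1-\omega\tau)^2J_M+\omega^2\tau\bigr].
\end{equation}
All these divergences decrease with~$k$. From now on the symbols denote their
limits, which satisfy \eqref{eq:stam} and $h_n=d\log(1+J_n')$. Taking $n=0$ and
$\omega=2/(1-\rho)$ gives $h_0\le2/(1-\rho)\le3$. We must show $h_0=0$.

For $i\ge0$, let $X_i$ be Poisson with mean $(1-\rho^i)/2$, and put
$H_i=\log\E e^{h_{X_i}}$. Then $0\le H_i\le H_0=h_0$. If $n$ is drawn as~$X_i$,
then $M$ is distributed as $X_{i+1}$ and is independent of~$\tau$, by Poisson
thinning. The mean of~$\tau$ is $V=(1-\rho^2-v)/2$ with $v=(1-\rho)\rho^{i+1}$,
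and its variance~$u$ is at most~$\rho^2$. Average \eqref{eq:stam}, minimize
over~$\omega$, and use Jensen's inequality. With $H=H_{i+1}$ and $J=e^H-1$, this
gives
\[
\E h_{X_i}\le\rho^{-2}\log\biggl(1+\rho^2\Bigl(J-\frac{J^2V^2}{V+J(V^2+u)}\Bigr)\biggr).
\]
The right side is analytic in $H\in[0,3]$ and in $(\rho,u,v)$ near zero. Its
expansion in~$H$ begins $H+vH^2/2$. At $\rho=u=v=0$ it equals
$2\tanh(H/2)\le H-cH^3$. The remainder after $H+vH^2/2$, divided by~$H^3$, is
continuous. So for small~$\rho$ and an absolute constant $c_1>0$,
\[
\E h_{X_i}\le H_{i+1}+\rho^{i+1}h_0^2-c_1H_{i+1}^3 .
\]

Put $D_i=h_0-H_i$ and $\Delta=h_0-h_{X_i}\in[0,h_0]$. Then
$D_i=-\log\E e^{-\Delta}\ge\E(1-e^{-\Delta})\ge\E\Delta/(1+h_0)$. Therefore
\[
D_{i+1}\le(1+h_0)D_i+\rho^{i+1}h_0^2-c_1H_{i+1}^3 .
\]
If $D_i\le2\rho h_0^2$, then $D_{i+1}\le9\rho h_0^2\le h_0/2$, so
$H_{i+1}\ge h_0/2$. Also $h_0D_i\le c_1h_0^3/16$ for small~$\rho$. Induction from
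$D_0=0$ now yields
\[
0\le D_i\le(\rho+\dotsb+\rho^i)h_0^2-i\,c_1h_0^3/16
\]
for every~$i$. Hence $h_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:all}]
The lower bound is Lemma~\ref{lm:linear}. For the upper bound we follow the
scheme of contracting a subadditive functional along edges, as in~\cite{FK,GP}.
We construct $H(T)>0$ that is subadditive under joining at the root, satisfies
$\Gamma\le CH$, and obeys
\begin{equation}\label{eq:riccati}
\partial_tH(T^t)\le-2H-cH^2 .
\end{equation}
Then $\partial_t(1/H)\ge2/H+c$, whereas $\partial_tR(T^t)=2R+2$. The
conductances $1/R$ add under joining, and $R=0$ for a single node. Induction
gives $1/H\ge cR/2$. So $x\le\min(1,C/R)$ by Lemma~\ref{lm:posterior}(a), as
required.

On $T^t$ the laws~$p_n$ obey the backward equations
\begin{equation}\label{eq:backward}
\partial_tp_n=(\kappa+\lambda n)(p_{n+1}-p_n)+\mu n(p_{n-1}-p_n).
\end{equation}
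Lemma~\ref{lm:ratio}(b,c) bounds the sums of the absolute values of the termwise
derivatives below, locally uniformly in~$t$. Our functionals are therefore
locally absolutely continuous, including at $t=0$ when $T$ has an edge.

\medskip\noindent{\em Case (i).}
The constants in the derivation of~\eqref{eq:riccati} are absolute in this case.
Write $U=U_0$, $V=U_1$, $\Delta=U-V$ and $z=U-1$. For a function~$\chi$, define
\begin{align*}
\cD(\chi)&=\E_1[\chi'(U)\Delta]-\E_0[z\chi(U)]\\
&=\E_1\bigl[\chi(V)-\chi(U)+\chi'(U)\Delta\bigr]+\bigl(\E_0\chi(U)-\E_1\chi(V)\bigr).
\end{align*}
If $\chi$ is convex, both terms on the second line are nonnegative, by
Lemma~\ref{lm:ratio}(b). Let
\[
\psi(U)=z^2+\lambda z^3+\mu^2z^4,\qquad\Psi=\E_0\psi(U).
\]
Then $\psi''\ge1+3\mu^2z^2$, and $\psi$ lies between $\frac12$ and $\frac32$
times $z^2+\mu^2z^4$. Since $\int_0^1(1-r)(z-r\Delta)^2\,dr\ge z^2/6$, Taylor's
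formula gives $\cD(\psi)\ge\frac12\E_1[(1+\mu^2z^2)\Delta^2]$.

By~\eqref{eq:backward}, $\partial_tp_0=\kappa zp_0$ and
$\partial_tp_1-U\partial_tp_0=-(\kappa+\lambda)\Delta p_1+z(\lambda z-1)p_0$.
Hence
\begin{align}
\partial_t\Psi&=-(\kappa+\lambda)\cD(\psi)+\E_0\bigl[z(\lambda z-1)\psi'-\lambda z\psi\bigr]\notag\\
&=-(\kappa+\lambda)\cD(\psi)-2\Psi+\E_0\bigl[2(\lambda^2-\mu^2)z^4+3\lambda\mu^2z^5\bigr].\label{eq:Psi}
\end{align}
The cubic coefficient of~$\psi$ was chosen so that no $z^3$ term remains.

Put $\chi=z^3+\mu z^3|z|$ and $M=\E_0[z\chi]=\E_0[z^4+\mu|z|^5]$. As $\mu\ge1$,
the function $\chi+5\psi$ is convex, and $\E_1z^4=\E_0[z^4+z^5]\le M$. Also
$|\chi'|\le5z^2\sqrt{1+\mu^2z^2}$. Thus
\[
M=\E_1[\chi'\Delta]-\cD(\chi)\le5\sqrt{2M\cD(\psi)}+5\cD(\psi),
\]
which gives $M\le60\cD(\psi)$. By~\eqref{eq:Psi},
$\partial_t\Psi\le-2\Psi-(\kappa/60-3\mu^2)M$.

When two phylogenies are joined, $z=z_1+z_2+z_1z_2$, with $z_1,z_2$ independent
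and centered under~$\E_0$. So $\Psi-\Psi_1-\Psi_2$ is a combination of the
products $\E_0z_1^i\,\E_0z_2^j$ with $2\le i,j\le4$, whose coefficients are
$O(\mu^2)$. Thus $\Psi\le\Psi_1+\Psi_2+C_1\mu^2\Psi_1\Psi_2$ for an absolute
constant~$C_1$. Put $X=C_1\mu^2\Psi$. Then $H=\log(1+X)$ is subadditive, and
$\Gamma\le2\min(1,\Psi)\le CH$.

H\"older's inequality for the variable~$\mu z$ gives
$\mu^4M\ge c\min(X^2,X^{5/4})$. If $\kappa\ge C_0\mu^2$ with $C_0>180$, then
\[
\partial_tX\le-2X-c\,(C_0-180)\min(X^2,X^{5/4}).
\]
Finally, $(1+X)(2H+H^2)-2X\le C\min(X^2,X^{5/4})$. So \eqref{eq:riccati} holds
when $C_0$ is large enough.

\medskip\noindent{\em Case (ii).}
Now $\mu=1$. Let $H=\bigl(\sum_n\pi(n)h_n^2\bigr)^{1/2}$. It is subadditive by
Minkowski's inequality, and $\Gamma\le\min(2,J_0)\le CH$.
By~\eqref{eq:backward},
\[
\partial_tw_n=\kappa\bigl(w_{n+1}-w_n-\E_{n+1}(U_n-U_{n+1})^2\bigr)
+n\bigl(2-w_n-\E_{n-1}U_n^2\bigr)-2J_n .
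\]
We have $\E_{n+1}(U_n-U_{n+1})=J_n$ and $\E_{n-1}[U_{n-1}U_n]=1$. By
Cauchy--Schwarz, the two expectations above are at least $J_n^2$ and
$1/w_{n-1}$. Multiply by $\pi(n)h_n/w_n$, sum, and use
$(n+1)\pi(n+1)=\kappa\pi(n)$. The result is
\begin{equation}\label{eq:poisson}
H\,\partial_tH\le-\sum_n\pi(n)h_n\Bigl[2y+\kappa\Bigl(\frac{y^2}{1-y}+y^2-(1-\beta)y(y-\tau)\Bigr)\Bigr],
\end{equation}
where, for each~$n$,
\[
y=1-\frac1{w_n},\qquad\tau=1-\frac{J_{n+1}}{J_n}\in[0,1],\qquad
\beta=\frac{h_{n+1}w_n}{h_nw_{n+1}} .
\]
Note that $w_{n+1}/w_n=1-\tau y$. Since $h/(e^h-1)$ decreases and
$h/(1-e^{-h})$ increases,
\[
1-\tau\le\beta\le\frac{1-\tau}{(1-\tau y)^2}.
\]

We claim that $(1-\beta)y(y-\tau)\le y^3/4$. If $\tau\le y$, the left side is at
most $y\tau(y-\tau)\le y^3/4$. If $\tau>y$ and $y\le1/2$, then $\beta\le1$ and
the left side is nonpositive. If $\tau>y>1/2$, then
$(1-\tau y)^2\ge4y(1-y)(1-\tau)$, so the left side is at most
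$\frac14-y(1-y)=(y-\frac12)^2\le y^3/4$.

As $h_n=\sum_{i\ge1}y^i/i$, we have
\begin{multline*}
2y+\tfrac{11}{20}\Bigl(\frac{y^2}{1-y}+y^2-\frac{y^3}4\Bigr)-2h_n\\
\ge y^2\bigl(\tfrac1{10}-\tfrac{61}{240}y+\tfrac1{20}y^2+\tfrac3{20}y^3+\tfrac{13}{60}y^4\bigr)
\ge y^2\bigl(\tfrac3{320}+\tfrac1{60}y\bigr)\ge0 .
\end{multline*}
The second inequality replaces a convex polynomial by its tangent at $y=1/2$.
Also $y^2/(1-y)=4\sinh^2(h_n/2)\ge h_n^2$. So the bracket in~\eqref{eq:poisson}
is at least $2h_n+(\kappa-\frac{11}{20})h_n^2$. Since
$\sum\pi(n)h_n^3\ge H^3$, we obtain \eqref{eq:riccati} with
$c=\kappa-\frac{11}{20}$.
\end{proof}

\section{Lineage-specific rates}
The models of~\cite{CM} allow different rates on different edges.
Theorem~\ref{tm:all} extends to them when the ratio $\lambda/\mu$ is the same on
all edges, as it is in every gain-loss model. Rescale time on each edge so that
$\mu-\lambda=1$ there. Suppose the rescaled gain rates lie in an interval
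$[\kappa',\kappa'']$, where $\kappa'$ satisfies the hypothesis of the theorem.
As in the proof of Corollary~\ref{cor:monotone}, $\Gamma$ is nonincreasing in
the gain rate of each edge. Comparison with the two homogeneous models gives
\[
\frac c{1+R(T)}\le\Gamma(T)\le\frac C{1+R(T)},
\]
with constants that depend only on $\lambda/\mu$, $\kappa'$ and~$\kappa''$. This
statement does not involve the distribution at the root.

\section{Consequences for ancestral inference}
In a gain-loss model, $\kappa/\mu$ is the mean family size. If a family averages
fewer than $0.5$ copies per genome, there are binary trees on which its
posterior distribution stays informative at every depth, while every weighted
average of the counts becomes useless. If it averages more than $0.55$ copies,
there is no such tree, binary or otherwise.

We have not located the transition exactly at small degrees. For $d<d_0$,
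Theorems~\ref{tm:main} and~\ref{tm:all} place it between $\kappa_*$ and
$1.1\,\kappa_*$ without duplications, and between $\kappa_*$ and
$C_0\mu^2/(\mu-\lambda)$ in general. Whether it equals~$\kappa_*$ for every~$d$
remains open. We have not computed numerical values for $d_0$ or~$C_0$.

\begin{thebibliography}{99}\footnotesize
\bibitem{BRZ} P.~M. Bleher, J.~Ruiz and V.~A. Zagrebnov. On the purity of the
limiting Gibbs state for the Ising model on the Bethe lattice.
{\em J. Stat. Phys.} 79, 1995.
\bibitem{BCMR} C.~Borgs, J.~Chayes, E.~Mossel and S.~Roch. The Kesten--Stigum
reconstruction bound is tight for roughly symmetric binary channels.
{\em FOCS}, 2006.
\bibitem{Cs} M.~Cs\H{u}r\"os. Gain-loss-duplication models on a phylogeny: exact
algorithms for computing the likelihood and its gradient. arXiv:2107.11440.
\bibitem{CM} M.~Cs\H{u}r\"os and I.~Mikl\'os. Mathematical framework for
phylogenetic birth-and-death models. arXiv:0902.0970.
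\bibitem{EKPS} W.~Evans, C.~Kenyon, Y.~Peres and L.~J. Schulman. Broadcasting on
trees and the Ising model. {\em Ann. Appl. Probab.} 10, 2000.
\bibitem{FK} M.~Formentin and C.~K\"ulske. A symmetric entropy bound on the
non-reconstruction regime of Markov chains on Galton--Watson trees.
arXiv:0903.2962.
\bibitem{GP} Y.~Gu and Y.~Polyanskiy. Non-linear log-Sobolev inequalities for
the Potts semigroup and applications to reconstruction problems.
arXiv:2005.05444.
\bibitem{GWSV} D.~Guo, Y.~Wu, S.~Shamai and S.~Verd\'u. Estimation in Gaussian
noise: properties of the minimum mean-square error.
{\em IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{KM58} S.~Karlin and J.~McGregor. Linear growth, birth and death
processes. {\em J. Math. Mech.} 7, 1958.
\bibitem{KM59} S.~Karlin and J.~McGregor. Coincidence properties of birth and
death processes. {\em Pacific J. Math.} 9, 1959.
\bibitem{KR} S.~Karlin and Y.~Rinott. Classes of orderings of measures and
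related correlation inequalities~I. {\em J. Multivariate Anal.} 10, 1980.
\bibitem{KS} H.~Kesten and B.~P. Stigum. Additional limit theorems for
indecomposable multidimensional Galton--Watson processes.
{\em Ann. Math. Statist.} 37, 1966.
\bibitem{KHJ} I.~Kontoyiannis, P.~Harremo\"es and O.~Johnson. Entropy and the
law of small numbers. {\em IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{LN} W.~Liu and N.~Ning. Large degree asymptotics and the reconstruction
threshold of the asymmetric binary channels. arXiv:1812.06039.
\bibitem{Mo} E.~Mossel. Reconstruction on trees: beating the second eigenvalue.
{\em Ann. Appl. Probab.} 11, 2001.
\bibitem{MSS} E.~Mossel, A.~Sly and Y.~Sohn. Exact phase transitions for
stochastic block models and reconstruction on trees. arXiv:2212.03362.
\bibitem{OA} OpenAI. The exact reconstruction threshold for the three-state
symmetric channel; The reconstruction threshold for the ferromagnetic four-state
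Potts model. Preprints, github.com/openai/math, 2026.
\bibitem{RSZ} F.~Ricci-Tersenghi, G.~Semerjian and L.~Zdeborov\'a. Typology of
phase transitions in Bayesian inference problems. arXiv:1806.11013.
\bibitem{Sly} A.~Sly. Reconstruction for the Potts model.
{\em Ann. Probab.} 39, 2011.
\bibitem{Stam} A.~J. Stam. Some inequalities satisfied by the quantities of
information of Fisher and Shannon. {\em Information and Control} 2, 1959.
\end{thebibliography}

\end{document}
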